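# A Telescoping Proof of the Greedy Bound for Active 3D Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bound of Zimmermann, Petříček, Šalanský and Svoboda on greedy planning of depth-measuring rays. The proof (i) bounds the currently achievable optimum from below by the union bound, and (ii) adds these bounds with weights that make the sum telescope. The constants of the theorem appear directly as increments of the weights. Any number of sensor positions is handled by the same computation as a single position, and no recurrence has to be solved.

## 1. Introduction

A solid-state lidar can choose the directions in which it measures depth. Zimmermann et al. [1] choose them greedily, with a budget of $K$ rays at each of $L$ positions. Once a position has spent its budget, its remaining rays are lost, so the best achievable cost may grow during the run. The main theorem of [1] (Theorem 5.2 there) bounds the final cost by a weighted average of the initial cost and these successive optima.

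The contribution of this paper is a proof of that theorem in two displayed estimates. Instead of following the cost $f^t$ after $t$ iterations, we follow $e^{t/(LK)-1}f^t$. Each increment of this quantity is bounded independently of the previous ones, so a change of the optimum needs no special treatment. The only outside facts used are $e^{-x}\ge 1-x$ and the union bound for independent events,

$$\prod_j p_j\ \ge\ 1-\sum_j(1-p_j),\qquad p_j\in[0,1].$$

## 2. Previous work

Nemhauser et al. [2] proved the $1-1/e$ guarantee for greedy maximization of a monotone submodular function under a cardinality constraint, which covers $L=1$. Our Lemma 4.1 is their one-step inequality, proved directly for rays. Taking a weighted sum of such inequalities also goes back to their linear programming analysis. Fisher et al. [3] obtained the factor $1/2$ under a matroid constraint. This covers per-position budgets, but compares the result with the initial optimum only.

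The usual presentation of [2] unrolls a recursion for the gap to a fixed optimum; Neagu et al. [4] give a recent unified account. Zimmermann et al. [1] extend such a recursion to a changing optimum. Theirs is the only proof of the theorem for $L>1$ that we know of, and we compare with it in Section 5.

Exponential weights are familiar from the analysis of the continuous greedy algorithm of Calinescu et al. [5], which Du [6] presents through the Lyapunov function $e^t(F(\mathbf x(t))-F(\mathbf x^*))$. Avdiukhin et al. [7] analyze the discrete greedy algorithm by interpolating its values and integrating a differential inequality. Our weights are this known integrating factor, sampled at the iterations. What we add is the observation that, applied to the cost itself, it absorbs the changing optimum and gives exactly the constants of [1], without interpolation.

## 3. Overview of the planning problem

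Each of finitely many voxels $i$ has a loss $\epsilon_i\ge0$. The finite set of rays is partitioned into $V_1,\dots,V_L$ by position, with $|V_l|\ge K\ge1$. Ray $j$ misses voxel $i$ with probability $p_{ij}\in[0,1]$. The cost of a set of rays $S$ is

$$f(S)=\sum_i\epsilon_i\prod_{j\in S}p_{ij},\qquad E=f(\emptyset)=\sum_i\epsilon_i .$$

Adding rays never increases the cost. A set is *feasible* if it has at most $K$ rays from each position, and $\mathrm{OPT}$ is the least cost of a feasible set.

The greedy algorithm starts from the empty set. In each iteration it selects an available ray that decreases the cost the most, breaking ties arbitrarily. When $K$ rays of a position have been selected, the position is *closed* and its other rays are *discarded*. A ray is *available* if it is neither selected nor discarded. The algorithm stops after $N=LK$ iterations. We write $J^t$ for the first $t$ selected rays and $f^t=f(J^t)$.

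The optimum achievable after closing $u$ positions, $\overline{\mathrm{OPT}}_u$, is the least cost of a feasible set containing no ray discarded in the first $u$ closings. In particular, $\overline{\mathrm{OPT}}_0=\mathrm{OPT}$. This quantity is described only in words in [1]; Section 4.2 shows that other readings are covered as well.

## 4. Upper bounds for the greedy algorithm

### 4.1. Cost and approximation ratio

We first show that $N$ copies of the current greedy decrease would be enough to reach the achievable optimum.

**Lemma 4.1.** *Let $0\le t<N$, $u=\lfloor t/K\rfloor$ and $\Delta_t=f^t-f^{t+1}$. Then $f^t-N\Delta_t\le\overline{\mathrm{OPT}}_u$.*

*Proof.* Let $S$ attain $\overline{\mathrm{OPT}}_u$, and let $b_i=\epsilon_i\prod_{j\in J^t}p_{ij}$ be the current voxel losses. A closing takes $K$ selections, so at most $u$ positions are closed after $t$ iterations. Hence each of the at most $N$ rays $j\in S\setminus J^t$ is available, and the greedy rule gives $\sum_i b_i(1-p_{ij})\le\Delta_t$. By the union bound and $\Delta_t\ge0$,

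$$f(S)\ \ge\ f(S\cup J^t)\ \ge\ \sum_i b_i\Big(1-\sum_{j\in S\setminus J^t}(1-p_{ij})\Big)\ \ge\ f^t-N\Delta_t.\qquad\square$$

The main theorem is a weighted sum of these inequalities.

**Theorem 4.1** ([1, Theorem 5.2]). *The greedy algorithm ends with cost*

$$f^{LK}\le\frac Ee+\sum_{u=0}^{L-1}\gamma_u\,\overline{\mathrm{OPT}}_u,\qquad\text{where }\gamma_u=\big(1-e^{-1/L}\big)\,e^{-(L-1-u)/L}.$$

*Proof.* Take the increasing weights $w_t=e^{t/N-1}$. Since $e^{-1/N}\ge1-1/N$, they satisfy $w_{t+1}\ge N(w_{t+1}-w_t)$. Together with $\Delta_t\ge0$ and Lemma 4.1, this gives

$$\begin{aligned}
w_{t+1}f^{t+1}-w_tf^t&=(w_{t+1}-w_t)f^t-w_{t+1}\Delta_t\\
&\le(w_{t+1}-w_t)(f^t-N\Delta_t)\\
&\le(w_{t+1}-w_t)\,\overline{\mathrm{OPT}}_{\lfloor t/K\rfloor}.
\end{aligned}$$

Sum over $t=0,\dots,N-1$. The left side telescopes to $f^{N}-E/e$. On the right, the coefficient of $\overline{\mathrm{OPT}}_u$ telescopes to $w_{(u+1)K}-w_{uK}=\gamma_u$. $\square$

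For $L=1$ the theorem reads $f^K\le E/e+(1-1/e)\,\mathrm{OPT}$, which is Theorem 5.1 of [1].

To state the approximation ratio $\rho=f^{LK}/\mathrm{OPT}$, let $R_v\ge0$ bound the loss caused by the $v$th closing, so that $\overline{\mathrm{OPT}}_u\le\mathrm{OPT}+\sum_{v=1}^uR_v$.

**Theorem 4.2** ([1, Theorem 5.3]). *If $0<\mathrm{LB}\le\mathrm{OPT}$, then*

$$\rho\le\frac{E}{e\,\mathrm{LB}}+\sum_{u=0}^{L-1}\gamma_u\left(1+\frac{\sum_{v=1}^uR_v}{\mathrm{LB}}\right).$$

*Proof.* Substitute the bound on $\overline{\mathrm{OPT}}_u$ into Theorem 4.1, divide by $\mathrm{OPT}$, and use $1/\mathrm{OPT}\le1/\mathrm{LB}$. $\square$

The statement in [1] is misprinted with "$\ge$". The inequality derived there is the one above.

### 4.2. Scope of the proof

*Other readings of the achievable optimum.* Lemma 4.1 uses only that $S$ has at most $N$ rays, none of them discarded in the first $u$ closings. Theorem 4.1 therefore holds with $\overline{\mathrm{OPT}}_u$ replaced by any upper bound on the cost of any such set. This is the property on which the argument in [1] relies. It covers the optimum that avoids the closed positions entirely, as well as the best feasible completion of the rays already selected.

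*The bound for finite $K$.* The telescoping works for any nondecreasing weights with $w_N=1$ and $w_{t+1}\ge N(w_{t+1}-w_t)$. The choice $w_t=(1-1/N)^{N-t}$, with $0^0=1$, gives the intermediate estimate of [1]:

$$f^{LK}\le B\big((1-1/N)^K\big),\qquad B(a)=a^LE+(1-a)\sum_{u=0}^{L-1}a^{L-1-u}\,\overline{\mathrm{OPT}}_u. \tag{1}$$

## 5. Comparison to the proof by recursion

Nothing in this section is needed for the results above.

After its one-step lemma, the proof in [1] has three stages:

1. It solves the single-position recurrence by induction and sums a geometric series.
2. It restarts the recurrence after every $K$ iterations, distinguishes whether a position has closed, and composes the blocks to reach (1).
3. It replaces $a=(1-1/N)^K$ in $B(a)$ by the larger number $e^{-1/L}$.

The third stage takes one line in [1], but it is not a termwise estimate, because the coefficient $1-a$ of the last optimum decreases. For instance, with $L=2$, $\mathrm{OPT}=0$ and $\overline{\mathrm{OPT}}_1=E=1$, the polynomial $B(a)=1-a+a^2$ is not monotone on $[0,e^{-1/2}]$.

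The step is correct, but needs a further argument such as the following. Put $r_v=\overline{\mathrm{OPT}}_v-\overline{\mathrm{OPT}}_{v-1}\ge0$. Summation by parts gives

$$B(a)=\mathrm{OPT}+a^L(E-\mathrm{OPT})+\sum_{v=1}^{L-1}r_v(1-a^{L-v}).$$

Since $E-\mathrm{OPT}\ge\sum_v r_v$, we get $B'(a)\ge\sum_v r_va^{L-v-1}(La^v-L+v)$. By Bernoulli's inequality this is nonnegative for $a\ge1-1/L$. A second use of Bernoulli's inequality shows that $(1-1/N)^K$ lies in this range.

The single summation in Theorem 4.1 replaces all three stages. It never passes through (1), and it uses neither the ordering of the optima nor the fact that they are at most $E$.

## 6. Conclusions

We have proved the greedy planning bound of [1], with its original constants and for all $K$ and $L$, from one union bound and one telescoping sum. The coefficient $\gamma_u$ is the growth of $e^{s-1}$ over $u/L\le s\le(u+1)/L$, a part of the run during which at most $u$ positions can be closed.
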